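# Policy Gradient with Growing Memory for Scalar LQR with Domain Randomization: Global Convergence at Any Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory allows one controller to stabilize very different systems, yet convergence guarantees for policy gradient (PG) with domain randomization require the systems to be nearly identical. We ask whether a policy that keeps acquiring memory can get stuck anywhere other than at the global optimum. For scalar linear quadratic regulator (LQR) problems with a randomized pole, or with a known unstable pole and a randomized gain, we show that it cannot, provided that the input penalty is not too large. For any simultaneously stabilizable samples, however numerous and far apart, the average cost has exactly one stationary point among all linear time-invariant policies. This point is the global minimizer. PG with growing memory converges to it from any stabilizing initial policy in a class that uses past states and inputs. In state dimension two, by contrast, a stationary policy can be exponentially worse than a static gain.

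## I. Introduction

Domain randomization (DR) trains a single policy by minimizing its average cost over many simulated systems [1]. For the LQR objective, Fujinami et al. proved that PG finds the minimizer of this average, first for static gains [2] and then for finite impulse response (FIR) policies [3]. Both theorems require small heterogeneity and an initial cost within a factor of 8 of the optimum. The examples that motivate memory in [3] lie at the other extreme: the systems are so far apart that no static gain stabilizes them all.

In that regime, memory might help the optimization as well as the stabilization. *If the policy may keep acquiring memory, can it get stuck at a suboptimal point?* For a single system, the cost over all linear policies is convex in the closed-loop response. For several systems, the responses are tied together by nonlinear relations, and that argument is lost. We answer the question for a class of scalar problems that contains Examples 1 and 2 of [3].

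### A. Related Work

*a) Policy optimization:* PG converges globally for a single LQR problem [4], and full-order LQG control has no spurious local minima [5]. For averaged costs, [2], [3], [6] assume small heterogeneity, while [7] assumes gradient dominance for its global rate. The analysis of [8] assumes a bound on a ratio defined through the minimizer. That paper also gives a numerical two-system example with a spurious static local minimum. We know of no earlier global guarantee that holds up to the limit of simultaneous stabilizability.

*b) Simultaneous stabilization:* Stabilizing several systems amounts to finding a holomorphic function that avoids prescribed values or functions [9]–[11]; see [12] for dynamic state feedback. We use this viewpoint to study the cost.

*c) Function theory:* Our scheme of a Hölder estimate, reflection and continuation follows Lempert's work on stationary discs [13]. When the input penalty is zero, our stationarity condition implies the mean value property of Hele-Shaw flow on a nonpositively curved surface. The uniqueness theory for that flow, due to Hedenmalm and Shimorin [14], suggested Theorem 1. The first part of Lemma 4 parallels the absence of extraneous zeros in Bergman extremal functions [15]. Our main tool is the local Dirichlet integral of Richter and Sundberg [16]. A positive input penalty gives each system its own frequency weight, so we prove what we need directly.

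### B. Contribution

For the scalar problems specified in Section III:

- We show that the average cost has a unique stationary point over all linear policies, with no heterogeneity bound.
- We show that PG with growing memory converges to this point, with no bound on the initial cost. For the FIR policies of [3], the same holds unless the taps diverge.
- We solve the two-system examples of [3] explicitly, and show that uniqueness fails in dimension two.

## II. Problem Formulation

Consider $M$ sampled systems
$$x_{t+1}=a_ix_t+b_iu_t+w_t,\qquad b_i\neq0,$$
with i.i.d. noise $w_t\sim\mathcal N(0,1)$. Let $J^i$ be the long-run average of $\mathbb E[Qx_t^2+Ru_t^2]$ on system $i$, where $Q>0$ and $R\ge0$. The *sample average objective* is $J_{SA}=\frac1M\sum_iJ^i$.

Let $z$ denote the unit delay. A linear policy $u_t=\sum_{j\ge0}K_jx_{t-j}$ is a real formal power series $K(z)$. Its closed-loop responses are
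$$\Phi_i=\frac1{1-a_iz-b_izK}.\tag{1}$$
The policy is *stabilizing* if every $\Phi_i$ has absolutely summable coefficients. The set $\mathcal K_\infty$ of such policies includes every finite-dimensional dynamic controller that stabilizes the samples.

The response $\Phi:=\Phi_1=1+\sum_{j\ge1}\phi_jz^j$ determines $K$. We call a policy *stationary* if $\partial J_{SA}/\partial\phi_j=0$ for every $j\ge1$. If $K$ has summable taps, this is equivalent to $\partial J_{SA}/\partial K_j=0$ for every $j$, because $\partial\Phi/\partial K_j=b_1z^{j+1}\Phi^2$ and $1/\Phi$ has summable coefficients.

We consider two classes with $H$ parameters.

- An *FIR policy of order $H$* has taps $K_0,\dots,K_{H-1}$, as in [3]. Equivalently, $1/\Phi$ is a polynomial of degree at most $H$.
- A *residual policy of order $H$* has taps $\phi_1,\dots,\phi_H$, so that $\Phi$ itself is such a polynomial. It is implemented by
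$$e_t=x_t-a_1x_{t-1}-b_1u_{t-1},\qquad b_1u_t=-a_1x_t+\sum_{j=1}^H\phi_je_{t+1-j}.$$
This is the disturbance-action policy of [17], with system 1 as the reference model.

**Example 1.** Let $a_1=a>0$, $a_2=-a$ and $b_i=Q=R=1$. The systems with $a=1.1$ and $a=2$ appear in [3]. No static gain stabilizes both systems if $a\ge1$, and no FIR policy does if $a>8$. A residual policy does for every $a$ (Section V).

## III. Global Convergence of Policy Gradient

We make two assumptions. Neither limits the distance between the samples.

**Assumption 1 (One Randomized Parameter).** There are $\tau\in(-1,1)$ and $\kappa\in\mathbb R$ such that $\tau a_i+\kappa b_i=1$ for all $i$.

This covers a randomized pole with known gain ($\tau=0$), and a randomized gain with a known pole $|a|>1$ ($\kappa=0$). It excludes only those lines in the $(a,b)$-plane on which one static gain moves all poles to a common point of $[-1,1]$.

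**Assumption 2 (Input Penalty).** $R\le Qb_i^2$ for all $i$.

Under the normalization $Q\ge1$, $R=1$ of [3], this holds whenever $|b_i|\ge1$.

**Theorem 1 (Unique Stationary Policy).** *Suppose Assumptions 1 and 2 hold and $\mathcal K_\infty\ne\emptyset$. Then $J_{SA}$ has exactly one stationary point $K^\star$ in $\mathcal K_\infty$. It is the global minimizer, and its closed-loop responses decay exponentially.*

**Theorem 2 (Global Convergence with Growing Memory).** *Under the same assumptions, let $K^{(n)}$ be stabilizing residual policies of orders $H_n\to\infty$ such that*
$$\sup_nJ_{SA}(K^{(n)})<\infty,\qquad \|\nabla J_{SA}(K^{(n)})\|_2\le 1/H_n,$$
*where the gradient is taken in the $H_n$ taps. Then $J_{SA}(K^{(n)})\to J_{SA}(K^\star)$, and every closed-loop response converges in $\ell^2$ to that of $K^\star$. The same holds for FIR policies if, in addition, $\sup_n\sum_j|K_j^{(n)}|^2<\infty$.*

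**Remark 1 (Comparison).** The guarantee of [3] applies in every state dimension and gives an iteration count. Theorem 2 is scalar and asymptotic. In return, it allows any heterogeneity and any cost level, and its benchmark is the best linear policy of any order. It assumes no uniform stability margin.

The proof has three parts. We first show that limits of approximately stationary policies are stabilizing. We then show that the Hessian is positive at every stationary point. Finally, we continue each stationary point to a trivial problem that has only one solution. The lemmas are proved in the Appendix.

### A. Reformulation of the Sample Average Objective

Write $\int$ for the mean over the unit circle $z=e^{\mathrm i\theta}$, and $\mathcal H^p$ for the Hardy spaces. *Analytic* means holomorphic near the closed unit disc. Constants $C$ may depend on the problem data.

The input response is $((1-a_iz)\Phi_i-1)/(b_iz)$. By Parseval's identity, $J_{SA}$ differs by a constant from
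$$E(\Phi)=\sum_i\int\omega_i|\Phi_i|^2,\qquad \omega_i=\frac{Q+Rb_i^{-2}|1-a_iz|^2}{M}.$$
Factor $\omega_i=|\ell_i|^2$, where $\ell_i$ is a positive multiple of $1-\lambda_iz$ and $\lambda_i\in(-1,1)$. Comparing coefficients and using Assumption 2 gives
$$\frac{2|\lambda_i|}{1+\lambda_i^2}=\frac{2R|a_i|}{Qb_i^2+R+Ra_i^2}\le\frac1{\sqrt2},\qquad\text{so}\qquad|\lambda_i|\le\sqrt2-1.\tag{2}$$

Let $d_i=a_ib_1-a_1b_i$. Assumption 1 gives $b_1-b_i=\tau d_i$, so (1) yields $b_1/\Phi_i=b_i/\Phi-d_i(z-\tau)$. With $f=(z-\tau)\Phi$ and $F_i=(z-\tau)\Phi_i$, this reads
$$F_i=G_i(f),\qquad G_i(y)=\frac{b_1y}{b_i-d_iy}.\tag{3}$$
In particular,
$$(b_i-d_if)(b_1+d_iF_i)=b_1b_i,\qquad G_i'(f)=q_i(F_i):=\frac{(b_1+d_iF_i)^2}{b_1b_i}.\tag{4}$$

Call $\Phi$ *admissible* if it has real coefficients, is holomorphic in the disc and continuous on its closure, and no $b_i-d_if$ vanishes on the closed disc. We allow any value of $\Phi(0)$ and define $\Phi_i$ and $E$ through (3). By (4) and Wiener's lemma, $\mathcal K_\infty$ corresponds to the admissible $\Phi$ with summable coefficients and $\Phi(0)=1$.

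The derivative of $E$ in a direction $\delta$ with real coefficients is
$$E'[\delta]=2\int\frac{z\psi\,\delta}{1-\tau z},\qquad\psi=\sum_i\omega_i\overline{F_i}\,q_i(F_i).\tag{5}$$
It vanishes for all $\delta$ with $\delta(0)=0$ exactly when
$$z\psi\in\mathcal H^2.\tag{6}$$
We call an admissible $\Phi$ *stationary* if (6) holds.

### B. Regularity and Compactness

**Lemma 1 (Analyticity).** *Every admissible stationary $\Phi$ is analytic.*

A cost bound does not prevent energy from escaping to long delays as $H$ grows. Stationarity in the single direction $z\Phi'$ does, and this direction is tangent to both policy classes. For $u=\sum u_nz^n$, let $\|u\|_*^2=\sum(n+1)|u_n|^2$.

**Lemma 2 (Uniform Tail Bound).** *If $\Phi$ is admissible and analytic, $E(\Phi)\le\zeta$ and $|E'[z\Phi']|\le\zeta$, then $\|\Phi_i\|_*\le C(\zeta)$ for all $i$.*

This norm does not control the peak gain. To recover stability, we use the local Dirichlet integrals
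$$\beta_i(z)=\big\|F_i[z,\cdot]\big\|_{\mathcal H^2}^2,\qquad F_i[z,y]=\frac{F_i(z)-F_i(y)}{z-y}.$$

**Lemma 3 (Stability of Limits).** *Let $\Phi^{(n)}$ be admissible with $\|\Phi_i^{(n)}\|_*\le\zeta$ for all $i,n$. Along a subsequence, $\Phi_i^{(n)}\to\Phi_i$ and $\psi^{(n)}\to\psi$ in every $L^p$, $p<\infty$. If the limit satisfies (6), then $\Phi$ is admissible and $\|\Phi_i\|_{C^{1/2}}\le C(\zeta)$. Moreover, there is a constant $\sigma$ such that*
$$\sum_i|\ell_i|^2\beta_i\le\sigma\ \text{ in the disc, with equality on the circle.}\tag{7}$$

Lemmas 1–3, applied to a constant sequence, show that (7) holds at every stationary point.

Let $X$ be the space of real-coefficient functions in $\mathcal H^2$ with boundary values in the Hölder class $C^{1/4}$. The stationary points with $E\le\zeta$ form a compact subset of $X$. Indeed, they are bounded in $C^{1/2}$, and (4) keeps $b_i-d_if$ uniformly away from zero.

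### C. Curvature at Stationary Points

Identity (7) takes the place of the heterogeneity bound. It reduces positivity of the Hessian to an inequality about each $\lambda_i$ separately.

**Lemma 4 (Positive Hessian).** *Let $\Phi$ be admissible and stationary. If $\Phi\ne0$, then $f'$ has no zeros in the closed disc. In all cases, the second derivative $E''[\delta]$ is positive for every nonzero $\delta\in X$ with $\delta(0)=0$.*

**Lemma 5 (Local Continuation).** *Near any stationary point, the stationary points in $X$ form a $C^1$ curve parameterized by $s=\Phi(0)$.*

### D. Proof of Theorems 1 and 2

*Step 1: there is at most one stationary policy.* Take a stationary policy. Use Lemma 5 to continue it to stationary points $\Phi^s$ with $\Phi^s(0)=s$, as $s>0$ decreases from 1. We show that $E$ stays bounded.

The function $f'$ is real and nonzero on $[-1,1]$ by Lemma 4. It takes the value $s$ there, because $f(\tau)-f(0)=s\tau$, and $f'(0)=s$ if $\tau=0$. Hence $f'(0)>0$.

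By stationarity, $dE/ds=E'[\delta]/\delta(0)$ for any $\delta$ with $\delta(0)\neq0$. Choose $\delta=(1-\tau z)f'$. Then (5) and inequality (A.3) of the Appendix, with $p=0$, give
$$E'[\delta]=2\sum_i\int\omega_i\overline{F_i}\,zF_i'\ \ge\ 2\sum_iF_i(0)F_i'(0)\int z\omega_i .$$
Therefore
$$\frac{dE}{ds}\ge2\sum_iG_i(-s\tau)\,G_i'(-s\tau)\int z\omega_i.$$
The denominators on the right are powers of $(1-s)b_i+sb_1$. The numbers $b_i$ and $b_1$ have the same sign, since they are the values at $\tau$ and $0$ of the real, nonvanishing function $b_i-d_if$. Thus $dE/ds\ge-C$, and $E(\Phi^s)\le E(\Phi^1)+C$.

By compactness, the curve has a stationary cluster point at any lower endpoint $s_0\ge0$, and Lemma 5 extends the curve through that point. The curve therefore exists on all of $[0,1]$.

At $s=0$, the function $f$ vanishes at $0$ and $\tau$, doubly if $\tau=0$. So $f'$ has a zero in $(-1,1)$, and Lemma 4 forces $\Phi^0=0$. Any two such curves thus agree at $s=0$. By Lemma 5, the set where they agree is open and closed, so they agree at $s=1$.

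*Step 2: limits are stationary.* Consider any subsequence of a sequence as in Theorem 2.

For residual policies, the direction $z\Phi'$ has tap norm at most $H_n\|\Phi\|_2\le CH_n$. Hence $|E'[z\Phi']|\le C$, and Lemmas 2 and 3 give a convergent further subsequence. Since $E'[z^j]\to0$ for each $j\ge1$, the limit satisfies (6).

For FIR policies, $z\Phi'=-\Phi^2z(1/\Phi)'$ is the variation produced by a tap direction of norm at most $H_n\|1/\Phi\|_2/|b_1|\le CH_n$. We again obtain a convergent further subsequence. Now $E'[z^j\Phi^2]\to0$ for each $j\ge1$, so $z\psi\Phi^2\in\mathcal H^2$ in the limit. The tap bound gives $1/\Phi\in\mathcal H^2$. Hence $z\psi\in\mathcal H^{2/3}\cap L^2$, and Smirnov's theorem gives (6).

In both cases, Lemmas 3 and 1 show that the limit is a stationary policy in $\mathcal K_\infty$. The costs along the subsequence converge to its cost.

*Step 3: existence and optimality.* In either class of fixed order, sublevel sets are compact. Residual taps are bounded by the cost. FIR taps are bounded because $1/\Phi$ has constant term 1, bounded degree and no zeros in the disc. At a limit of taps, each $\Phi_i$ is rational and lies in $\mathcal H^2$, so it has no pole in the closed disc.

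For any policy in $\mathcal K_\infty$, the truncations of $\Phi$ converge uniformly. They are eventually admissible, and their costs converge. Hence optimal residual policies of order $H$ exist for all large $H$, and their costs tend to $\inf_{\mathcal K_\infty}J_{SA}$. Their gradients vanish, so Step 2 produces a stationary policy $K^\star$ that attains the infimum.

Step 1 and Lemma 1 now give Theorem 1. Every subsequential limit in Step 2 equals $K^\star$, which gives Theorem 2. ∎

## IV. Curriculum Learning-Based Policy Gradient

Theorem 2 gives a rule for when to add memory. The curriculum in [3] resets the policy when the order increases. The following variant retains it.

**Algorithm 1 (PG with Growing Memory).** Start from any stabilizing policy of order $H\ge1$ in either class, and repeat:

1. While $\|\nabla J_{SA}\|_2>1/H$, take a gradient step. Use the largest stepsize $\alpha\in\{1,\frac12,\frac14,\dots\}$ that preserves stability and lowers the cost by at least $\frac\alpha2\|\nabla J_{SA}\|_2^2$.
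2. Output the policy, append a zero tap, and set $H\leftarrow H+1$.

**Corollary 1.** *Under Assumptions 1 and 2, every round of Algorithm 1 terminates. With residual policies, the cost converges to $J_{SA}(K^\star)$. With FIR policies, either the cost converges to $J_{SA}(K^\star)$ or the norms of the output taps tend to infinity.*

*Proof.* At fixed order, the cost is smooth and has compact sublevel sets. The accepted stepsizes in a round are therefore bounded below. Each step lowers the cost by a fixed amount, so the round terminates. The cost never increases, so it suffices to apply Theorem 2 to a subsequence of the outputs. ∎

## V. Examples

### A. Two Systems with Opposite Poles

In Example 1, set $U=1+2az\Phi$. Then
$$F_1=\frac{U-1}{2a},\qquad F_2=\frac{1-U^{-1}}{2a}.$$
Stabilizing policies correspond to summable series $U=1+2az+\cdots$ with no zeros in the closed disc. Long truncations of $e^{2az}$ give stabilizing residual policies.

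For an FIR policy, $f=z\Phi=z+\cdots$ vanishes only at the origin. By Hurwitz's theorem [18], the range of such a function contains $\{|y|<1/16\}$. Since $f$ must omit $-1/(2a)$, we need $a\le8$.

The optimum is explicit. We have
$$2aU\psi=\omega_1|U|^2-\omega_2|U|^{-2}-\omega_1U+\omega_2U^{-1}.$$
So (6) holds if $\omega_1|U|^2-\omega_2|U|^{-2}=2c\cos\theta$ for a constant $c$. Take the zero-free analytic function $U$ with $U(0)>0$ and
$$|U|^2=\frac{c\cos\theta+\sqrt{c^2\cos^2\theta+\omega_1\omega_2}}{\omega_1}.$$
The substitution $z\mapsto-z$ inverts this modulus, so $U(0)=1$. The derivative $U'(0)=\int\cos\theta\,\log|U|^2$ increases from $-\infty$ to $\infty$ with $c$. By Theorem 1, the choice $U'(0)=2a$ gives $K^\star$.

### B. A Spurious Stationary Point in Dimension Two

**Proposition 1.** *Let $S=\operatorname{diag}(1,-1)$, and consider the two systems $A=\pm aS$, with $B$, $Q$, $R$ and the noise covariance equal to $I_2$. Let $K^\star$ be the optimum of Example 1. Then $K^\star I_2$ is stationary among all linear policies and costs at least $\sinh^2(a)/a^2$. A static gain costs $(1+a^2)(2+4a^2)$.*

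*Proof.* Diagonal policies split the problem into two copies of Example 1, so $K^\star I_2$ is optimal among them. The cost is invariant under $\Phi\mapsto S\Phi S$, which fixes diagonal responses and negates off-diagonal directions. The off-diagonal derivatives therefore vanish too.

Since $\log U=2az+\cdots$, we have $\int\big|\log|U|\big|\ge a$. Parseval's identity and Jensen's inequality give
$$2+4a^2\big(\|\Phi_1\|_2^2+\|\Phi_2\|_2^2\big)=\int\big(|U|^2+|U|^{-2}\big)\ge2\cosh2a.$$
The state cost of $K^\star I_2$ is $\|\Phi_1\|_2^2+\|\Phi_2\|_2^2$, which proves the lower bound.

For $K=a\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, both closed-loop matrices square to zero and have squared Frobenius norm $4a^2$. Since $K^\top K=a^2I_2$, the stated cost follows. ∎

## VI. Discussion

- **Expensive control.** Assumption 2 enters only in the last inequality of Lemma 4. We do not know whether it is necessary.
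- **Rates and initialization.** Theorem 2 rests on compactness and gives no rate. Algorithm 1 also needs a stabilizing initial policy.
- **FIR policies with diverging taps.** Whether the cost then tends to the infimum over FIR policies remains open.

## VII. Conclusion

For the scalar problems studied here, unlimited memory leaves the DR objective with a single stationary point at any stabilizable level of heterogeneity. PG reaches it by adding taps on past states and inputs. In higher dimension, memory alone does not remove spurious stationary points.

## Appendix

### A. Notation and Preliminaries

We use three classical theorems [19].

- *Hardy–Littlewood:* if $|u'(z)|\le c(1-|z|)^{-1/2}$ in the disc, then $u$ extends to the closed disc with $C^{1/2}$ seminorm $O(c)$.
- *Smirnov:* a function in $\mathcal H^p$, $p>0$, with boundary values in $L^2$ lies in $\mathcal H^2$.
- *Privalov:* the projection $P_+$ onto nonnegative Fourier modes is bounded on $C^{1/4}$.

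We also use the Gagliardo–Nirenberg inequality on the circle,
$$\|u\|_p^p\le C_p\|u\|_2^2\,\|u\|_*^{p-2},\qquad2\le p<\infty.\tag{A.1}$$

Set $\Gamma_i=(1+\lambda_iz)/(1-\lambda_iz)$. Then $\operatorname{Re}\Gamma_i>0$ and $\partial_\theta\omega_i=\omega_i\operatorname{Im}\Gamma_i$. For analytic $u$ and $N=\ell_iu=\sum N_nz^n$, the product rule gives
$$\operatorname{Re}\int\omega_i\bar u\,zu'=\sum_nn|N_n|^2+\tfrac12\int(\operatorname{Re}\Gamma_i-1)|N|^2.\tag{A.2}$$
Consequently, for nonconstant analytic $F$ and $|p|<1$,
$$\operatorname{Re}\int\frac{\omega_i\,\overline{(F-F(p))}\,zF'}{|z-p|^2}>0.\tag{A.3}$$
To see this, write $F-F(p)=(z-p)u$. The integrand becomes $\omega_i\bar uzu'+|N|^2z/(z-p)$, and $\operatorname{Re}\frac z{z-p}>\frac12$ on the circle.

### B. Proof of Lemma 1

The function $z\psi\in\mathcal H^2$ has continuous boundary values, so it is continuous on the closed disc. Extend $\omega_i$ off the circle as $\ell_i(z)\ell_i(1/z)$, and set
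$$\Xi(z,y,\eta)=\sum_i\omega_i(z)G_i(\eta)G_i'(y).$$
On the circle, $\psi=\Xi(z,f,\bar f)$ and $\partial_\eta\Xi=\sum_i\omega_i|G_i'(f)|^2>0$.

By the holomorphic implicit function theorem, each point of the circle lies in an arc on which $\bar f$ is a holomorphic function of $(z,f,\psi)$. On that arc, $\bar f$ is therefore the continuous boundary value of a function $g$ that is holomorphic just inside the disc. By Morera's theorem, $\overline{g(1/\bar z)}$ continues $f$ across the arc. ∎

### C. Proof of Lemma 2

Differentiating $\Phi_i=b_1\Phi/(b_i-d_i(z-\tau)\Phi)$ in $z$ shows that the direction $z\Phi'$ induces the variation $z\Phi_i'-(d_i/b_1)z\Phi_i^2$ of $\Phi_i$. Hence
$$\sum_i\operatorname{Re}\int\omega_i\overline{\Phi_i}\,z\Phi_i'\le\frac\zeta2+C\sum_i\|\Phi_i\|_3^3.$$
Let $T=\sum_i\|\ell_i\Phi_i\|_*^2$. By (A.2), the left side is at least $T-C(\zeta)$. By (A.1), the right side is at most $C(\zeta)(1+\sqrt T)$. Thus $T\le C(\zeta)$. Multiplication by the analytic function $1/\ell_i$ is bounded for $\|\cdot\|_*$, which finishes the proof. ∎

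### D. Proof of Lemma 3

Pass to a subsequence along which all coefficients converge. The tail bound gives convergence in $L^2$, and (A.1) gives it in every $L^p$. Since $\psi$ is a cubic polynomial in the $F_i$ and their conjugates, it converges too. Relations (3) and (4) persist in the open disc. Now assume (6).

*Testing with $f'$.* We do not yet know that $f'$ has boundary values, so we dilate it. For $r<1$, let $F_{i,r}(z)=F_i(rz)$ and $\Delta_i=F_i-F_{i,r}$. For $k\ge1$, (6) gives $\int\psi z^{k+1}f'(rz)=0$. Since $F_i'(rz)=q_i(F_{i,r})f'(rz)$ and $q_i$ is quadratic,
$$\Big|\sum_i\int z^k\omega_i\overline{F_i}\,zF_i'(rz)\Big|\le C\sum_i\int\big(1+|F_{i,r}|^2+|\Delta_i|^2\big)|\Delta_i|\,|f'(rz)|.$$
Cauchy–Schwarz on the coefficients gives $|F_{i,r}|^2\le C\log\frac e{1-r}$, and (A.1) gives $\|\Delta_i\|_6^3\le C\|\Delta_i\|_2$. The right side is therefore at most
$$\varepsilon(r)=C\log\frac e{1-r}\;\|f'(r\,\cdot)\|_2\sum_i\|\Delta_i\|_2.$$
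Termwise integration gives
$$\int_0^1\|f'(r\,\cdot)\|_2^2\,dr\le\|f\|_*^2,\qquad\int_0^1\frac{\|\Delta_i\|_2^2}{(1-r)^2}\,dr\le2\|F_i\|_*^2.$$
So $\varepsilon$ is integrable against $dr/\big((1-r)\log\frac e{1-r}\big)$. This measure has infinite mass near $r=1$, and hence $\liminf_{r\to1}\varepsilon(r)=0$.

*Proof of (7).* Write $F_i=\sum c_nz^n$, so that $F_i[z,y]=\sum_{j,l\ge0}c_{j+l+1}z^jy^l$. These coefficients are square summable. Hence $z\mapsto F_i[z,\cdot]$ is a Hilbert-space-valued $\mathcal H^2$ function, and for $j\ge0$,
$$\int z^j\beta_i=\sum_nnc_n\overline{c_{n+j}}=\lim_{r\to1}\int z^j\overline{F_i}\,zF_i'(rz).\tag{A.4}$$
For $k\ge1$, the function $z^k\omega_i$ is a polynomial. It follows that $\int z^k\sum_i\omega_i\beta_i=0$. The real function $\sum_i\omega_i\beta_i$ thus equals a constant $\sigma\le C(\zeta)$ almost everywhere.

The vector-valued $\mathcal H^2$ function $(\ell_i(z)F_i[z,\cdot])_i$ has boundary norm $\sqrt\sigma$. By its Poisson representation, its norm is at most $\sqrt\sigma$ in the disc.

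*Hölder bound.* Evaluating $F_i[z,\cdot]\in\mathcal H^2$ at $y=z$ gives
$$|F_i'(z)|^2\le\frac{\beta_i(z)}{1-|z|^2}\le\frac{C\sigma}{1-|z|^2}.$$
The Hardy–Littlewood theorem now gives the $C^{1/2}$ bound, and (4) gives admissibility. By Lemma 1, each $\beta_i$ is smooth, so equality in (7) holds on the whole circle. ∎

### E. Proof of Lemma 4

If $\Phi=0$, then $E''[\delta]=2\sum_i\int\omega_i|G_i'(0)\delta|^2>0$. Assume $\Phi\neq0$. Then every $F_i$ is analytic and nonconstant, and $\sigma>0$.

*No zeros in the open disc.* Suppose $f'(p)=0$ with $|p|<1$. Then $k=f'/((z-p)(1-\bar pz))$ is analytic, and $z^2k=zf'/|z-p|^2$ on the circle. By (6),
$$0=\int\psi z^2k=\sum_i\int\frac{\omega_i\overline{F_i}\,zF_i'}{|z-p|^2}.$$
Since $z\omega_i$ is a polynomial, $\int\omega_iz^2kG_i'(f)=0$. We may therefore replace $\overline{F_i}$ by $\overline{F_i-F_i(p)}$. This contradicts (A.3).

*No zeros on the circle.* The function $(1-|z|^2)\beta_i+|F_i|^2$ is the Poisson integral of $|F_i|^2$, so it is harmonic. Evaluating its Laplacian on the circle gives
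$$|F_i'|^2=\beta_i+\partial_r\beta_i,$$
where $\partial_r$ is the outward radial derivative. By (7), $\partial_r\sum_i|\ell_i|^2\beta_i\ge0$ on the circle. Also, $\partial_r|\ell_i|^2=\omega_i(1-\operatorname{Re}\Gamma_i)$. These three facts give
$$V:=\sum_i\omega_i|F_i'|^2\ \ge\ \sum_i\omega_i\beta_i\operatorname{Re}\Gamma_i>0.\tag{A.5}$$
Since $F_i'=G_i'(f)f'$, the function $f'$ has no zeros on the circle.

*The Hessian.* We can now write the variation of $f$ as $(z-\tau)\delta=zf'h$, with $h$ holomorphic and continuous on the closed disc. Let $\rho=|z-\tau|^{-2}$. On the circle,
$$\chi:=\rho h^2=\frac{z(z-\tau)}{1-\tau z}\Big(\frac{\delta}{zf'}\Big)^2,$$
so $\chi$ extends holomorphically with $\chi(0)=0$. Differentiating $E=\sum_i\int\rho\,\omega_i|G_i(f)|^2$ twice gives
$$\tfrac12E''[\delta]=\int\rho V|h|^2+\operatorname{Re}\int\chi\sum_i\omega_i\overline{F_i}\,G_i''(f)(zf')^2.$$
Let $D=-\mathrm i\,\partial_\theta$. Applying $D$ to $\psi$ and multiplying by $zf'$ yields
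$$\sum_i\omega_i\overline{F_i}\,G_i''(f)(zf')^2=zf'D\psi+V-\sum_i(D\omega_i)\overline{F_i}\,zF_i'.$$

The first term on the right integrates to zero against $\chi$, because $zD\psi=D(z\psi)-z\psi\in\mathcal H^2$. For the last term, $\chi D\omega_i$ is holomorphic and continuous on the closed disc, because $\chi(0)=0$. By (A.4) and polynomial approximation, we may replace $\overline{F_i}zF_i'$ by $\beta_i$ in the integral. Using $-D\omega_i=\mathrm i\,\omega_i\operatorname{Im}\Gamma_i$, we obtain
$$\tfrac12E''[\delta]=\int\rho\Big[V\big(|h|^2+\operatorname{Re}h^2\big)+\sum_i\omega_i\beta_i\operatorname{Re}\big(\mathrm i\,h^2\operatorname{Im}\Gamma_i\big)\Big].$$

Since $|h|^2+\operatorname{Re}h^2\ge0$, we can insert (A.5). By (7), $\int\rho h^2\sum_i\omega_i\beta_i=\sigma\chi(0)=0$, so we can also subtract any multiple of this integral. Hence
$$\begin{aligned}\tfrac12E''[\delta]&\ge\sum_i\int\rho\,\omega_i\beta_i\Big[|h|^2\operatorname{Re}\Gamma_i+\operatorname{Re}\big((\Gamma_i-2^{-1/2})h^2\big)\Big]\\&\ge\sum_i\int\rho\,\omega_i\beta_i\big(\operatorname{Re}\Gamma_i-|\Gamma_i-2^{-1/2}|\big)|h|^2.\end{aligned}$$

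By (2), the values $\Gamma_i=x+\mathrm iy$ lie in the disc $(x-\sqrt2)^2+y^2\le1$. Therefore
$$x^2-|\Gamma_i-2^{-1/2}|^2=\sqrt2\,x-\tfrac12-y^2\ge(x-2^{-1/2})^2.$$
The right side vanishes at no more than two points of the circle for each $i$. Since $x>0$ and $\sum_i\omega_i\beta_i=\sigma>0$, the total weight on $|h|^2$ is positive almost everywhere. ∎

### F. Proof of Lemma 5

Write $\Phi=s+zk$ with $k\in X$. Admissibility is an open condition on $(s,k)$. By Privalov's theorem,
$$\mathcal N(s,k)=P_+\Big(\bar z\sum_i\omega_i\Phi_i\,\overline{G_i'(f)}\Big)$$
is a smooth map into $X$. It satisfies $E'[zv]=2\langle v,\mathcal N\rangle_{L^2}$, so its zeros are the stationary points. At such a point, its derivative in $k$ is
$$Lv=P_+(\mu v)+P_+(\nu\bar v),\qquad\mu=\sum_i\omega_i|G_i'(f)|^2>0,$$
where $\mu$ and $\nu$ are real-analytic functions of $\theta$ by Lemma 1.

Factor $\mu=|o|^2$ with $o$ and $1/o$ analytic. The first term of $L$ has the bounded inverse $v\mapsto o^{-1}P_+(v/\bar o)$. The second term is compact, because truncating the Fourier series of $\nu$ approximates it in norm by operators of finite rank. Thus $L$ is Fredholm of index zero.

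By Lemma 4, $2\langle v,Lv\rangle=E''[zv]>0$ for $v\ne0$. So $L$ is injective, and hence invertible. The implicit function theorem completes the proof. ∎
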